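\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\lo}{\underline c}
\newcommand{\hi}{\overline c}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\toP}{\xrightarrow{\mathbb P}}

\title{Equilibrium Selection without Root Coalescence\\ in Balanced Economic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which equilibrium a large sparse network selects when the lower and upper iterations on its local limit do not coalesce. We consider balanced, locally tree-like expander networks with a common exposure profile, such as random regular digraphs. The nodes share a bounded monotone nonexpansive response and receive i.i.d.\ centered shocks of size \(\sigma\to0\). Under a tail condition that covers bounded and log-concave shocks, every equilibrium on \(n\) nodes is asymptotically the upper or the lower root iterate \emph{at depth \(\sqrt n\)}, computed on the tree with shocks of size \(\sigma\). The sign of the total shock decides which. For Gaussian and for bounded shocks this gives a sharp critical network size, below which the aggregate outcome remains random. It is exponential in \(\sigma^{-2}\) in the first case and doubly exponential in \(\sigma^{-1}\) in the second. For the capped payment response, we also find the limit laws in the critical windows for Gaussian shocks and for finite-variance shocks with two-sided power tails.
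\end{abstract}

\section{Introduction}

A bank or a firm responds both to its own shock and to the condition of its counterparties. If each response damps what it receives, a shock fades as it travels through the network. Payment systems need not have this property. An institution in partial default passes on every additional unit that it collects. When interbank claims balance interbank debts, a disturbance keeps circulating until it reaches an institution that pays in full or pays nothing.

\citet{AW} analyze this nonexpansive regime by local weak convergence. They iterate the network update on the limiting rooted graph from below and from above. If the two root iterates coalesce, the empirical law of every finite-network equilibrium converges to the law of their common limit. They also note that coalescence can fail when the weighted offspring matrix has spectral radius one. In their example the limit has a continuum of equilibria, whereas a finite network with generic shocks has only one.

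This leads to our question:
\emph{when root coalescence fails, which equilibrium of the limit does a large finite network select?}
We answer it for balanced regular networks with small independent shocks. For light-tailed shocks, a fair coin chooses one of the two monotone iterations, and the network behaves as if that iteration were stopped after \(\sqrt n\) steps. Neighborhoods are tree-like only to depth \(O(\log n)\), so this is not a consequence of local coupling. It comes from a conservation law. The shocks add up to an imbalance of order \(\sigma\sqrt n\), which the few saturated nodes must absorb. The common level of all the other nodes adjusts until they do.

\subsection{Related Literature}

\citet{EN} introduced the clearing model, and \citet{AOT} prove generic uniqueness for a class of nonexpansive network interactions. The closest finite-network work is \citet{MCF}. For saturated linear networks, they characterize the shocks at which uniqueness fails and show that the equilibrium jumps there. In our model this describes the limit \(\sigma\to0\) at fixed \(n\). Theorem~4.2 of \citet{AW} describes the limit \(n\to\infty\) at fixed \(\sigma\). The two iterated limits disagree, and we determine the joint limit. \citet{ElK} studies a related question for a strategic repayment model on graphons, namely which limiting equilibria survive sampling.

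In the linear model of \citet{ACOT}, aggregate volatility in a balanced network decays like \(n^{-1/2}\). That strong complementarities can turn independent shocks into aggregate risk goes back to \citet{Jov}. Selection of a phase by the sign of the total disorder is known for the random-field Curie--Weiss model \citep{APZ,Kul}. In our setting the limiting equilibria form a continuum, and the main task is to locate the two that are selected.

Their location is governed by an effect similar to the entropic repulsion of a surface from a wall \citep{BEF}. \citet{FFNV} study this effect for a linear averaging process with fresh noise at every step, and \citet{LMPU} analyze a one-sided problem with frozen noise, the critical divisible sandpile. Our network has frozen noise and two competing walls. The use of monotone test functions in Lemma~\ref{lem:flow} follows \citet{BS}.

\subsection{Primary Contributions}

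Our main result is the selection rule in Theorem~\ref{thm:main}. It holds on the balanced expanders of Section~\ref{sec:model}, for any common bounded monotone nonexpansive response with an interval of fixed points, under a tail condition on the shocks. No relation between \(n\to\infty\) and \(\sigma\to0\) is required.

We then compute how large the network must be for the local approximation to work. Suppose that the fixed points of the response fill \([0,1]\), and that each node has exposures \(w_1,\dots,w_d\). The critical size \(n_c\) satisfies
\[
\log n_c\sim\frac{1-\sum_\ell w_\ell^2}{4\sigma^2}
\qquad\text{and}\qquad
\log\log n_c\sim\frac{\sum_\ell w_\ell\log(1/w_\ell)}{\text{range of a shock}}
\]
for Gaussian and for bounded shocks, respectively. Root coalescence holds at every fixed \(\sigma>0\). Nevertheless, below these thresholds the local approximation has an error of order one and of random sign.

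Finally, for the capped payment response we resolve two critical windows. With Gaussian shocks, the rescaled aggregate converges to the inverse hyperbolic sine of a normal variable. With two-sided power tails of index greater than two, the selected equilibrium has a density on the whole interval.

\smallskip
Section~\ref{sec:model} gives the model. Section~\ref{sec:selection} proves the selection rule, Section~\ref{sec:windows} treats the critical windows, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the estimates for random networks and for the linearized model.

\section{Model and Examples}\label{sec:model}

Fix \(d\geq2\) and weights \(w_1,\dots,w_d>0\) with sum one. Write
\[
\kappa:=\sum_\ell w_\ell^2,\qquad
V:=\frac1{1-\kappa},\qquad
H:=-\sum_\ell w_\ell\log w_\ell .
\]
For each \(n\), let \(\pi_1,\dots,\pi_d\) be permutations of \([n]\), and set
\((Wx)_i:=\sum_\ell w_\ell x_{\pi_\ell(i)}\).
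The network is \emph{balanced} in the sense that \(W\) is doubly stochastic. Let \(\mu\) be the uniform measure on \([n]\). Averages \(\av\phi\), inner products \(\av{\phi,\psi}\), and norms \(\|\phi\|_q\) refer to \(\mu\). A vertex is \emph{\(r\)-tree-like} if the words of length at most \(r\) in \(\pi_1,\dots,\pi_d\), without inverses, send it to distinct vertices.

\begin{assumption}[Tree-like expanders]\label{ass:net}
There are \(\gamma,\beta>0\) such that, for all large \(n\),
\begin{equation}\label{eq:gap}
\av{\phi,(I-W)\phi}\geq\gamma\|\phi\|_2^2
\qquad\text{whenever }\av\phi=0,
\end{equation}
and for each \(r\leq\beta\log n\), at most \(d^{2r}\log^2n\) vertices are not \(r\)-tree-like.
\end{assumption}

Set \(R:=\lfloor\beta\log n\rfloor\). After decreasing the constants, we may assume that \(d^R\leq n^{1/20}\) and \(\gamma\leq1-\sqrt\kappa\).

\begin{example}[Random regular digraphs]\label{ex:random}
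Independent uniform permutations satisfy Assumption~\ref{ass:net} with probability tending to one; see Appendix~\ref{app:random}. If they are independent of the shocks, all our results apply by conditioning.
\end{example}

The response \(f\) is nonnegative, nondecreasing, and \(1\)-Lipschitz, with \(B:=\sup f<\infty\). Then \(g(z):=z-f(z)\) is also nondecreasing and \(1\)-Lipschitz. Its zero set is a compact interval \([\lo,\hi]\), and we assume throughout that \(\lo<\hi\). The shocks are \(\epsilon_i=\sigma\xi_i\), where \(\sigma>0\) and the \(\xi_i\) are i.i.d.\ with a fixed law of mean zero and variance one. We write \(x^\star(n)\) for an arbitrary measurable selection of a solution to
\begin{equation}\label{eq:equilibrium}
x=f(Wx+\epsilon).
\end{equation}
Unless stated otherwise, limits are taken along any sequence with \(n\to\infty\) and \(\sigma\to0\). The normalized total shock
\[
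\chi_n:=\frac1{\sqrt n}\sum_{i=1}^n\xi_i
\]
converges in law to a standard normal variable \(\mathcal N\). Let \(S_n\) be the sign \(+\) if \(\chi_n>0\) and the sign \(-\) otherwise.

\begin{example}[Balanced payment clearing]\label{ex:clearing}
Suppose that bank \(\pi_\ell(i)\) owes \(w_\ell\) to bank \(i\), and that \(\epsilon_i\) is the outside cash flow of \(i\) net of senior obligations. Every bank owes one unit and is owed one unit. Proportional clearing gives \eqref{eq:equilibrium} with the \emph{capped response} \(f(z)=\min\{1,z_+\}\), for which \([\lo,\hi]=[0,1]\).
\end{example}

Let \(\mathbb T\) be the \(d\)-ary tree with root \(o\) and weights \(w_1,\dots,w_d\) at each vertex. Since \(\sigma\to0\), the marked local limit of the networks is \(\mathbb T\) with zero shocks. There every constant in \([\lo,\hi]\) is an equilibrium, and the lower and upper iterations converge to \(\lo\) and \(\hi\). Thus \(\lo<\hi\) says exactly that root coalescence fails.

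We also equip \(\mathbb T\) with i.i.d.\ shocks \(\sigma\xi_v\). On this tree, \(x_o^{-,k}\) and \(x_o^{+,k}\) denote the depth-\(k\) root iterates started from \(0\) and from \(B\). Let \(w_v\) be the product of the weights on the path from \(o\) to \(v\), and define
\[
Z:=\sum_{v\in\mathbb T}w_v\xi_v,\qquad
I_\pm(u):=-\log\PP(\pm Z>u).
\]
The series converges in \(L^2\), and \(Z\) has variance \(V\). Both functions \(I_\pm\) are finite; see Appendix~\ref{app:tails}.

\begin{assumption}[Light tails]\label{ass:tail}
For every \(\rho>1\) and both signs,
\(\liminf_{u\to\infty}I_\pm(\rho u)/I_\pm(u)>1\).
\end{assumption}

Under this assumption \(I_\pm(u)\) grows at least like a positive power of \(u\). Hence \(Z\) has all moments, and so does \(\xi_o=\EE[Z\mid\xi_o]\).

\begin{example}[Shock laws]\label{ex:shocks}
If \(\xi_o\) has a log-concave density, so does \(Z\). Then \(I_\pm\) is convex, which gives Assumption~\ref{ass:tail}. In the Gaussian case, \(I_\pm(u)\sim u^2/(2V)\). If \(\xi_o\) is bounded and \(b_\pm:=\operatorname{ess\,sup}(\pm\xi_o)\), Appendix~\ref{app:tails} shows that
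\begin{equation}\label{eq:bounded-tail}
\log I_\pm(u)\sim Hu/b_\pm,
\end{equation}
so the assumption holds again.
\end{example}

\section{Equilibrium Selection and Critical Sizes}\label{sec:selection}

For \(c\in[\lo,\hi]\), set
\[
J_+(c):=I_+\Bigl(\frac{\hi-c}\sigma\Bigr),\qquad
J_-(c):=I_-\Bigl(\frac{c-\lo}\sigma\Bigr),\qquad
L:=\tfrac12\log n .
\]
The exponents \(J_\pm(c)\) measure how rarely \(c+\sigma Z\) crosses each endpoint. The first is nonincreasing in \(c\) and the second is nondecreasing. Define
\begin{equation}\label{eq:levels}
\begin{aligned}
c_n^+&:=\sup\{c\in[\lo,\hi]:J_+(c)\geq L\wedge J_-(c)\},\\
c_n^-&:=\inf\{c\in[\lo,\hi]:J_-(c)\geq L\wedge J_+(c)\}.
\end{aligned}
\end{equation}
For small \(\sigma\), these sets are intervals containing \(\lo\) and \(\hi\), respectively.

\begin{theorem}[Selection at depth \(\sqrt n\)]\label{thm:main}
Under Assumptions~\ref{ass:net} and~\ref{ass:tail},
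\begin{equation}\label{eq:main-finite}
\frac1n\sum_{i=1}^n\bigl|x_i^\star(n)-c_n^{S_n}\bigr|\toP0 .
\end{equation}
With \(k:=\lceil\sqrt n\,\rceil\), the root iterates satisfy
\begin{equation}\label{eq:main-tree}
\EE\bigl|x_o^{+,k}-c_n^+\bigr|+\EE\bigl|x_o^{-,k}-c_n^-\bigr|\longrightarrow0 .
\end{equation}
Consequently, if \(\nu_n\) is the empirical law of \(x^\star(n)\) and \(\nu^{\pm,k}:=\operatorname{Law}(x_o^{\pm,k})\), then the Wasserstein distance \(\mathcal W_1(\nu_n,\nu^{S_n,k})\) tends to zero in probability.
\end{theorem}

At fixed \(\sigma>0\), the two root iterates have a common limit \(x_o^\star\), by Proposition~\ref{prop:coalescence} below. Its law is the local approximation of \citet{AW}. The next result gives the error of that approximation.

\begin{corollary}[Critical network size]\label{cor:size}
Suppose that Assumption~\ref{ass:net} holds, together with one of the following conditions for some \(\theta\in[0,\infty]\):
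\begin{enumerate}[label=(\alph*)]
\item \textbf{Gaussian shocks.} \(\sigma\sqrt{V\log n}\to\theta\). In this case set \(b_\pm:=1\).
\item \textbf{Bounded shocks.} \(\sigma H^{-1}\log\log n\to\theta\), with \(b_\pm\) as in Example~\ref{ex:shocks}.
\end{enumerate}
Let \(\theta_c:=(\hi-\lo)/(b_++b_-)\). Then
\[
c_n^+\to\hi-b_+(\theta\wedge\theta_c),\qquad
c_n^-\to\lo+b_-(\theta\wedge\theta_c),
\]
and \(\av{x^\star(n)}\) converges in law to the equal mixture of these two values. Moreover,
\[
\mathcal W_1\bigl(\nu_n,\operatorname{Law}(x_o^\star)\bigr)-b_{S_n}(\theta_c-\theta)_+\toP0 .
\]
Thus the local approximation is asymptotically correct if and only if \(\theta\geq\theta_c\).
\end{corollary}

\begin{remark}[Risk and the depth exponent]
Conditional value-at-risk is Lipschitz in \(\mathcal W_1\). In Example~\ref{ex:clearing}, the cross-sectional CVaR of payment shortfalls is therefore \(1-c_n^{S_n}+o_\PP(1)\), and it remains random when \(\theta<\theta_c\).

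No other power of \(n\) can replace \(\sqrt n\) in the theorem. In case (a), applying \eqref{eq:main-tree} with \(\lceil n^\rho\rceil^2\) in place of \(n\) shows that the upper iterate at depth \(\lceil n^\rho\rceil\) tends to \(\hi-\min\{\theta\sqrt{2\rho},\theta_c\}\). For \(0<\theta<\theta_c\), this equals \(\lim c_n^+\) only if \(\rho=1/2\).
\end{remark}

We prove both parts of the theorem from the same deterministic inequalities. They compare the flow absorbed by the nonlinearity with the tails of the linearized equilibrium.

\subsection{Bounds on the Absorbed Flow}

A \emph{stationary system} is a probability space \((\Omega,\mu)\) with a Markov kernel \(W\) that preserves \(\mu\) and satisfies \eqref{eq:gap}. The finite network is one example. The tree is another: let \(\Omega\) be the space of shock configurations, and let \(W\phi\) be the weighted average of \(\phi\) over the \(d\) subtrees of the root. By independence, \(\|W\phi\|_2=\sqrt\kappa\|\phi\|_2\) for centered \(\phi\), which gives \eqref{eq:gap}.

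In any stationary system, the Lax--Milgram theorem shows that \(I-W\) has an inverse of norm at most \(1/\gamma\) on centered \(L^2\) functions. Given \(\epsilon\in L^2(\mu)\) and a solution \(x\) of \eqref{eq:equilibrium}, define
\begin{equation}\label{eq:notation}
\begin{gathered}
t:=\av\epsilon,\qquad c:=\av x,\qquad a:=g(Wx+\epsilon),\\
U:=(I-W)^{-1}(\epsilon-t),\qquad y:=x-c-U .
\end{gathered}
\end{equation}
Here \(a\) is the absorbed flow, \(c+U\) is the linearized equilibrium, and \(y\) is the centered remainder. We have
\begin{equation}\label{eq:poisson}
(I-W)x=\epsilon-a,\qquad (I-W)y=t-a,
\end{equation}
and monotonicity of \(f\) gives
\begin{equation}\label{eq:contact}
a>0\ \Longrightarrow\ x\geq\hi,\qquad
a<0\ \Longrightarrow\ x\leq\lo .
\end{equation}

\begin{lemma}[Flow inequalities]\label{lem:flow}
Let \(s>0\) and \(q\geq2\).
\begin{enumerate}[label=(\roman*)]
\item We have \(\av a=t\), \(\|a\|_q\leq\|\epsilon\|_q\), and \(\gamma\|y\|_2^2\leq-\av{y,a}\). In particular, \(\|y\|_2\leq\|a\|_2/\gamma\) and \(\|x-c\|_2\leq2\|\epsilon\|_2/\gamma\).
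\item The positive and negative parts of \(a\) satisfy
\begin{align*}
\av{a_+\one\{y\geq s\}}&\leq\av{|a|\one\{c+U\leq\lo-s\}}+t\,\mu\{y\geq s\},\\
\av{a_-\one\{y\leq-s\}}&\leq\av{|a|\one\{c+U\geq\hi+s\}}-t\,\mu\{y\leq-s\}.
\end{align*}
\item There is a constant \(C_s\), depending only on \(s\), \(f\), and \(\gamma\), such that
\(\mu\{c+U\notin[\lo-s,\hi+s]\}\leq C_s\|a\|_2^2\).
\end{enumerate}
\end{lemma}

\begin{proof}
If \(\phi\) and \(\psi\) are nondecreasing functions of one random variable, then
\begin{equation}\label{eq:rearrangement}
\av{\phi,(I-W)\psi}\geq0 .
\end{equation}
Indeed, \(\av{\phi,W\psi}\) is the expected product under a coupling of their laws, and the comonotone coupling maximizes that product.

Averaging \eqref{eq:poisson} gives \(\av a=t\). If \(\epsilon\in L^q\), then \(a\in L^q\), since \(|a|\leq B+|\epsilon|\). Both \(x\) and \(\phi:=|a|^{q-2}a\) are nondecreasing functions of \(Wx+\epsilon\). Hence \eqref{eq:rearrangement} gives \(\|a\|_q^q\leq\av{\phi,\epsilon}\leq\|a\|_q^{q-1}\|\epsilon\|_q\). The rest of (i) follows by applying \eqref{eq:gap} to \(y\).

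For (ii), let \(A:=\{y\geq s\}\). By \eqref{eq:poisson} and \eqref{eq:rearrangement}, \(\av{\one_A,t-a}\geq0\), that is,
\(\av{a_+\one_A}\leq\av{a_-\one_A}+t\mu(A)\).
On \(A\cap\{a<0\}\), \eqref{eq:contact} gives \(c+U=x-y\leq\lo-s\). The second inequality follows in the same way with \(\phi=-\one\{y\leq-s\}\).

For (iii), if \(c+U>\hi+s\), then either \(|y|\geq s/2\) or \(x>\hi+s/2\). In the latter case \(Wx+\epsilon\geq x\), so \(a\geq g(\hi+s/2)>0\). The lower endpoint is symmetric. Chebyshev's inequality and (i) finish the proof.
\end{proof}

Parts (i) and (iii) imply that
\begin{equation}\label{eq:flat}
\|\epsilon\|_2\to0\quad\Longrightarrow\quad
\|x-c\|_2+\|y\|_2+\operatorname{dist}(c,[\lo,\hi])\to0 .
\end{equation}
So equilibria are nearly constant, and it remains to locate \(c\).

\subsection{Location of the Aggregate}

\begin{proposition}[Deterministic selection]\label{prop:selection}
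Let Assumption~\ref{ass:tail} hold. Consider a sequence of stationary systems, shocks, and equilibria, with a common \(\gamma\) and with parameters \(n\to\infty\), \(\sigma\to0\). Suppose that \(\|\epsilon\|_q=O(\sigma)\) for each \(q<\infty\), that \(|t|=\sigma n^{-1/2+o(1)}\), and that for all real \(u\) and both signs,
\begin{equation}\label{eq:tail-hyp}
\tfrac12e^{-I_\pm(u+1)}-n^{-2/3}
\leq\mu\{\pm U>\sigma u\}
\leq2e^{-I_\pm(u-1)}+n^{-2/3}.
\end{equation}
Then \(\|x-c_n^{\operatorname{sign}t}\|_2\to0\).
\end{proposition}

\begin{proof}
By symmetry, assume \(t>0\). Pass to a subsequence on which \(c\to c_\infty\) and \(c_n^+\to c_\infty^+\). By \eqref{eq:flat}, \(c_\infty\in[\lo,\hi]\), and it suffices to prove \(c_\infty=c_\infty^+\). Note that \(n^{-2/3}=e^{-4L/3}\).

For any fixed \(q\geq2\) and any set \(A\), H\"older's inequality and Lemma~\ref{lem:flow}(i) give
\begin{equation}\label{eq:holder}
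\av{|a|\one_A}\leq C_q\,\sigma\mu(A)^{1-1/q},\qquad
\|a\|_2^2\leq C_q\bigl(\|a\|_1/\sigma\bigr)^{1-1/q}.
\end{equation}
If \(a>0\) and \(y<s\), then \(c+U>\hi-s\), by \eqref{eq:contact}. Combine this and its mirror image with Lemma~\ref{lem:flow}(ii). Since \(0<t\leq\av{a_+}\) and \(\mu\{y\geq s\}\to0\), for each fixed \(s>0\) we eventually have
\begin{align}
\av{a_+}&\leq2\av{|a|\one\{c+U\notin(\lo-s,\hi-s]\}},\label{eq:plus}\\
\av{a_-}&\leq\av{|a|\one\{c+U\notin[\lo+s,\hi+s)\}}.\label{eq:minus}
\end{align}

\smallskip\noindent\emph{Case 1: \(c_\infty<c_\infty^+\).}
Set \(c_j:=c_\infty+js\), with \(s>0\) so small that \(c_6<c_\infty^+\). Let \(M:=L\wedge J_-(c_2)\), which tends to infinity. We claim that
\begin{equation}\label{eq:case1}
\av{a_+}\geq\sigma e^{-(1+o(1))M}.
\end{equation}
If \(M=L\), this follows from \(\av{a_+}\geq t\). Otherwise \eqref{eq:tail-hyp} eventually gives \(\mu\{c+U<\lo-s\}\geq e^{-M}/4\). The claim then follows from \(\av{a_+}\geq\|a\|_1/2\), Lemma~\ref{lem:flow}(iii), and \eqref{eq:holder}, because \(q\) is arbitrary.

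On the other hand, \eqref{eq:plus} with \(4s\) in place of \(s\) gives
\[
\av{a_+}\leq C_q\,\sigma\bigl(e^{-J_-(c_3)}+e^{-J_+(c_5)}+e^{-4L/3}\bigr)^{1-1/q}.
\]
By \eqref{eq:levels}, eventually \(J_+(c_6)\geq L\wedge J_-(c_6)\geq M\). Assumption~\ref{ass:tail} provides \(\delta\in(0,1/3)\) such that \(J_-(c_3)\geq(1+\delta)J_-(c_2)\) and \(J_+(c_5)\geq(1+\delta)J_+(c_6)\). All three exponents are therefore at least \((1+\delta)M\). For large \(q\), this contradicts \eqref{eq:case1}.

\smallskip\noindent\emph{Case 2: \(c_\infty>c_\infty^+\).}
Now set \(c_j:=c_\infty-js\), with \(c_6>c_\infty^+\), and let \(M:=J_+(c_2)\to\infty\). By \eqref{eq:levels} and Assumption~\ref{ass:tail}, there is \(\delta>0\) such that eventually
\[
L\wedge J_-(c_5)\geq L\wedge J_-(c_6)>J_+(c_6)\geq J_+(c_3)\geq(1+\delta)M .
\]
Since \(\mu\{c+U>\hi+s\}\geq e^{-M}/4\), we obtain \(\|a\|_1\geq\sigma e^{-(1+o(1))M}\) as before. But \eqref{eq:minus} with \(4s\) gives
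\[
\|a\|_1=t+2\av{a_-}
\leq\sigma e^{-(1+o(1))L}
+C_q\,\sigma\bigl(e^{-J_-(c_5)}+e^{-J_+(c_3)}+e^{-4L/3}\bigr)^{1-1/q}.
\]
This is again a contradiction for large \(q\).
\end{proof}

\subsection{Finite Networks and Root Iterates}

On the finite network, \(U=\sigma Z(n)\), where \(Z(n):=(I-W)^{-1}(\xi-\av\xi)\). For every \(r\geq0\),
\begin{equation}\label{eq:truncation}
Z(n)=\sum_{j<r}W^j\xi-r\av\xi+W^rZ(n).
\end{equation}
At an \(r\)-tree-like vertex \(i\), row \(i\) of \(W^r\) has Euclidean norm \(\kappa^{r/2}\). Hence \((W^rZ(n))_i\) is a linear combination of the \(\xi_j\) with
\begin{equation}\label{eq:remainder}
\operatorname{Var}\bigl((W^rZ(n))_i\bigr)\leq\kappa^r/\gamma^2 .
\end{equation}
The case \(r=0\) applies to every vertex. These facts yield the following estimate, proved in Appendix~\ref{app:empirical}.

\begin{lemma}[Empirical tails]\label{lem:empirical}
Let Assumption~\ref{ass:net} hold, and let \(\xi_o\) have all moments. There is \(\delta>0\) such that, with probability tending to one, for all real \(u\) and both signs,
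\[
(1-n^{-\delta})e^{-I_\pm(u+n^{-\delta})}-n^{-2/3}
\leq\mu\{\pm Z(n)>u\}
\leq(1+n^{-\delta})e^{-I_\pm(u-n^{-\delta})}+n^{-2/3}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the finite network, \(t=\sigma\chi_n/\sqrt n\), and \(\log|\chi_n|/\log n\toP0\) by the central limit theorem. The empirical moments of \(\xi\) converge in probability, and Lemma~\ref{lem:empirical} gives \eqref{eq:tail-hyp}. Every subsequence thus has a further subsequence on which Proposition~\ref{prop:selection} applies almost surely. This proves \eqref{eq:main-finite}.

On the tree, let \(X^t\) be the root value of the least equilibrium for the shocks \(\sigma\xi_v+t\). As the increasing limit of the iterates from zero, it solves \eqref{eq:equilibrium} in the stationary system of the tree. Here \(U=\sigma Z\), so \eqref{eq:tail-hyp} holds. For \(t>0\), induction on \(j\), using \(f(z+u)\leq f(z)+u_+\), gives
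\[
X^t-jt\leq x_o^{+,j}\leq X^t+(B-jt)_+ .
\]
In particular,
\[
X^{\sigma/k}-\sigma\leq x_o^{+,k}\leq X^{B/k}.
\]
Proposition~\ref{prop:selection} gives \(\|X^{\sigma/k}-c_n^+\|_2\to0\). It gives the same for \(X^{B/k}\) if \(\log(1/\sigma)=o(\log n)\). By passing to subsequences, it remains to treat \(\sigma\leq n^{-\delta}\) for some \(\delta>0\). In that case the polynomial growth of \(I_+\) gives \(c_n^+\to\hi\), while \(\|(X^{B/k}-\hi)_+\|_2\to0\) by \eqref{eq:flat}.

The lower iterate is treated in the same way, using \(X^{-B/k}\leq x_o^{-,k}\leq X^{-\sigma/k}+\sigma\). This proves \eqref{eq:main-tree}. The last assertion follows from the triangle inequality.
\end{proof}

To compare with the local approximation, we check that it is well defined at each positive shock size.

\begin{proposition}[Coalescence at fixed shock size]\label{prop:coalescence}
For each fixed \(\sigma>0\), \(x_o^{+,k}-x_o^{-,k}\to0\) almost surely as \(k\to\infty\).
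\end{proposition}

\begin{proof}
Let \(x^\pm\) be the monotone limits, and set \(\Delta:=x^+-x^-\). Then \(0\leq\Delta\leq W\Delta\). The two sides have the same mean, so \(\Delta=W\Delta\), and \(\Delta\) is constant by \eqref{eq:gap}. For \(b\) in the support of \(\sigma\xi_o\), put \(F_b(u):=f(u+b)\). The root shock and the subtrees are independent. Hence \(F_b\) maps the support of \(x^-\) into itself, and \(F_b(u+\Delta)=F_b(u)+\Delta\) on that support.

Choose support points \(b'<0<b\). A fixed point \(u\) of \(F_b\) satisfies \(g(u+b)=b>0\), so \(u\geq\hi\). Similarly, the fixed points of \(F_{b'}\) are at most \(\lo\). Iterating \(F_{b'}\) produces a point \(u\) in the support of \(x^-\) with \(u+\Delta\leq\lo\). Under iteration of \(F_b\), both \(u\) and \(u+\Delta\) converge to the least fixed point of \(F_b\). Their distance stays equal to \(\Delta\), so \(\Delta=0\).
\end{proof}

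\begin{proof}[Proof of Corollary~\ref{cor:size}]
Apply the increasing map \(u\mapsto\sigma\sqrt{2Vu}\) in case (a), and \(u\mapsto\sigma H^{-1}\log u\) in case (b). By Example~\ref{ex:shocks}, for \(c\in(\lo,\hi)\) the images of \(J_+(c)\), \(J_-(c)\), and \(L\) converge to \((\hi-c)/b_+\), \((c-\lo)/b_-\), and \(\theta\). The limits of \(c_n^\pm\) follow from \eqref{eq:levels}, and \(\PP(S_n=+)\to1/2\).

The variable \(x_o^\star\) does not depend on \(n\) and lies between the root iterates at every depth. Applying \eqref{eq:main-tree} to a sequence with \(\theta=\infty\) shows that \(x_o^\star\to\hi-b_+\theta_c=\lo+b_-\theta_c\) in \(L^1\) as \(\sigma\to0\). Together with \eqref{eq:main-finite}, this gives the Wasserstein limit.
\end{proof}

\section{Critical Windows}\label{sec:windows}

In this section \(f(z)=\min\{1,z_+\}\). The first theorem shows how the two selected levels merge at the Gaussian threshold.

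\begin{theorem}[Gaussian window]\label{thm:gauss}
Let Assumption~\ref{ass:net} hold, with the capped response and Gaussian shocks. Set \(h:=1/(2\sigma\sqrt V)\), and suppose that
\[
\sqrt{\frac{2nV}{\pi}}\;\frac{e^{-h^2/2}}{h^2}\longrightarrow\Lambda\in(0,\infty).
\]
Then
\[
\frac{\av{x^\star(n)}-1/2}{2V\sigma^2}-\operatorname{arsinh}\Bigl(\frac{\chi_n}\Lambda\Bigr)\toP0 .
\]
\end{theorem}

The second theorem shows that the two-point law can fail without light tails. Single large shocks then account for the absorbed flow, and the size of the total shock matters as well as its sign.

\begin{theorem}[Power-tail window]\label{thm:power}
Let Assumption~\ref{ass:net} hold, with the capped response. Suppose that \(\PP(\pm\xi_o>u)\sim K_\pm u^{-\alpha}\), where \(\alpha>2\) and \(K_\pm>0\), and that \(\sqrt n\,\sigma^{\alpha-1}\to\Lambda\in(0,\infty)\). Define the increasing bijection \(\Phi:(0,1)\to\mathbb R\) by
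\[
\Phi(c):=\frac{K_+(1-c)^{1-\alpha}-K_-c^{1-\alpha}}{\alpha-1}.
\]
Then
\[
\frac1n\sum_{i=1}^n\bigl|x_i^\star(n)-\Phi^{-1}(\chi_n/\Lambda)\bigr|\toP0 .
\]
In particular, \(\av{x^\star(n)}\Rightarrow\Phi^{-1}(\mathcal N/\Lambda)\), which has a positive density on \((0,1)\).
\end{theorem}

In both proofs we prescribe the aggregate and compute the mean shock that sustains it.

\subsection{Equilibria with a Prescribed Mean}

Fix \(c\in(0,1)\). The Euclidean projection of \(Wx+\epsilon\) onto \(\{x\in[0,1]^n:\av x=c\}\) has the form \(f(Wx+\epsilon+\tau)\) for a scalar \(\tau\). By Brouwer's theorem, there are \(x\) and \(\tau\) such that
\[
x=f(Wx+\epsilon+\tau),\qquad\av x=c .
\]
The estimates below hold for every such pair. We use the notation \eqref{eq:notation} for the shifted shocks \(\epsilon+\tau\). Thus \(U=\sigma Z(n)\) and \(t=\av a=\av\epsilon+\tau\).

If \(\tau>0\), then \(m:=\max_i(x_i^\star(n)-x_i)\) satisfies \(m\leq(m-\tau)_+\), so \(m\leq0\). The case \(\tau<0\) is symmetric. Therefore
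\begin{equation}\label{eq:compare}
\chi_n<\frac{\sqrt n\,t}\sigma\ \Longrightarrow\ \av{x^\star(n)}\leq c,
\qquad
\chi_n>\frac{\sqrt n\,t}\sigma\ \Longrightarrow\ \av{x^\star(n)}\geq c .
\end{equation}

\begin{lemma}[Size and locality of the remainder]\label{lem:local}
Set \(e:=|g(c+U)|\) and \(\lambda:=\sqrt{1-\gamma/2}\).
\begin{enumerate}[label=(\roman*)]
\item We have \(|a-g(c+U)|\leq W|y|+|t|\).
\item Let \(\eta\in(0,1/2)\), let \(E\supseteq\{c+U\notin[\eta,1-\eta]\}\), and set \(\Theta:=\mu(E)+\|e\|_2^2\). If \(\Theta\leq\eta/4\), then \(|t|+\|y\|_2^2\leq C\Theta\), where \(C\) depends only on \(\eta\) and \(\gamma\).
\item For every \(r\geq1\), there is \(\zeta_r\geq0\) with \(\|\zeta_r\|_2\leq\lambda^r\|y\|_2\) such that
\[
|y|\leq\sum_{j<r}W^je+r|t|+\|y\|_2+\zeta_r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The input to the response is \(Wx+\epsilon+\tau=c+U+Wy+t\). Since \(g\) and \(f\) are \(1\)-Lipschitz, we obtain (i) and
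\begin{equation}\label{eq:sub}
|y|\leq W|y|+|t|+e .
\end{equation}

We have \(x=1\) where \(a>0\), and \(x=0\) where \(a<0\). Thus \(-ya\leq(e-\eta\one_{E^c})|a|\). The function \(\psi:=e+\eta\one_E\) vanishes off \(E\), and satisfies \(\|\psi\|_2^2\leq2\Theta\) and \(\av\psi\leq2\Theta\). By Lemma~\ref{lem:flow}(i) and part (i),
\[
\gamma\|y\|_2^2+\eta\|a\|_1\leq\av{\psi,|a|}
\leq2\Theta+\sqrt{2\Theta}\,\|y\|_2+2\Theta|t| .
\]
Since \(|t|\leq\|a\|_1\) and \(2\Theta\leq\eta/2\), this proves (ii).

Let \(Q:=(I+W)/2\). Expanding \(\|Q\phi\|_2^2\) and using \eqref{eq:gap} gives \(\|Q\phi\|_2\leq\lambda\|\phi\|_2\) for centered \(\phi\). By \eqref{eq:sub}, \(|y|\leq Q|y|+(e+|t|)/2\). Iterate this \(r\) times. The binomial expansion gives \(\frac12\sum_{j<r}Q^j\leq\sum_{j<r}W^j\) entrywise, so (iii) holds with \(\zeta_r:=\bigl|Q^r(|y|-\av{|y|})\bigr|\).
\end{proof}

\subsection{Gaussian Shocks}

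\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The hypothesis implies \(h^2\sim\log n\), so \(\sigma\) is of order \((\log n)^{-1/2}\). Fix \(\vartheta\in\mathbb R\) and prescribe the mean \(c:=1/2+2V\sigma^2\vartheta\). We first show that
\begin{equation}\label{eq:gauss-flow}
t=\av{g(c+U)}+o_\PP(\sigma/\sqrt n).
\end{equation}

Fix a small \(\eta>0\) and let \(E:=\{|U|>1/2-2\eta\}\). The following bounds hold with probability tending to one. By \eqref{eq:remainder} with \(r=0\) and a union bound, \(\|U\|_\infty+\|\epsilon\|_\infty\leq C\). Hence \(e\leq C\one_E\). Lemmas~\ref{lem:empirical} and~\ref{lem:local}(ii) give
\begin{equation}\label{eq:gauss-size}
\mu(E)+|t|+\|y\|_2^2\leq Cn^{-1/2+4\eta}.
\end{equation}
Also \(|a|\leq|\epsilon+\tau|\leq C\), because \(0\leq Wx\leq1\).

Off \(E\), we have \(g(c+U)=0\). There \(a>0\) implies \(y\geq\eta\), and \(a<0\) implies \(y\leq-\eta\). Lemmas~\ref{lem:flow}(ii) and~\ref{lem:empirical} therefore give
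\[
\av{|a|\one_{E^c}}
\leq C\mu\{c+U\notin(-\eta,1+\eta)\}+\frac{|t|\,\|y\|_2^2}{\eta^2}
\leq C\bigl(n^{-1/2-2\eta}+n^{-1+8\eta}\bigr).
\]

On \(E\), apply Lemma~\ref{lem:local}(i) and (iii) with \(r:=\lfloor R/2\rfloor\). By \eqref{eq:gauss-size} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gauss-on}
\av{|a-g(c+U)|\one_E}
\leq C\sum_{j=1}^r\av{\one_E,W^j\one_E}+Cn^{-3/4+6\eta}+C\lambda^rn^{-1/2+4\eta}.
\end{equation}
Let \(i\) be \(R\)-tree-like, and let \(i'\) be a descendant of \(i\) at depth between \(1\) and \(r\). Apply \eqref{eq:truncation} and \eqref{eq:remainder} at depth \(R\) for \(i\) and at depth \(r\) for \(i'\). Uniformly over such pairs, \(Z_i(n)\) and \(Z_{i'}(n)\) have variances \(V+o(1)\), and their correlation has absolute value at most \(w_{\max}+o(1)\), where \(w_{\max}:=\max_\ell w_\ell<1\). Gaussian tail bounds for their sum and difference give
\[
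\PP(i\in E,\ i'\in E)\leq n^{-(1-4\eta)^2/(1+w_{\max})+o(1)}.
\]
The vertices that are not \(R\)-tree-like contribute \(O(rn^{-7/8})\) to the sum in \eqref{eq:gauss-on}. Finally, \(\lambda^r\) is bounded by a negative power of \(n\) that does not depend on \(\eta\). For small enough \(\eta\), all the errors are thus \(O_\PP(n^{-1/2-\delta})\) for some \(\delta>0\). This proves \eqref{eq:gauss-flow}.

Let \(\Psi(u):=\EE(\mathcal N-u)_+\), so that \(\Psi(u)\sim e^{-u^2/2}/(\sqrt{2\pi}\,u^2)\). Integrate the bounds of Lemma~\ref{lem:empirical} up to \(\log n\), beyond which the empirical tails vanish. Since \((1-c)/(\sigma\sqrt V)=h-\vartheta/h\) and \(c/(\sigma\sqrt V)=h+\vartheta/h\), we get
\[
\frac{\av{g(c+U)}}{\sigma\sqrt V}
=\Psi(h-\vartheta/h)-\Psi(h+\vartheta/h)+o_\PP(n^{-1/2}).
\]
Hence \(\sqrt n\,t/\sigma\toP\Lambda\sinh\vartheta\). Apply \eqref{eq:compare} for \(\vartheta\) in a fine finite grid. Tightness of \(\chi_n\) gives the theorem.
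\end{proof}

\subsection{Power-Tailed Shocks}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let \(p:=\sigma^\alpha\). Then \(np\) is of order \(n^{(\alpha-2)/(2\alpha-2)}\). At any fixed depth, the proportion of vertices that are not tree-like is therefore \(o(p)\).

Every linear combination \(Y\) of the \(\xi_j\) satisfies
\begin{equation}\label{eq:weak}
\PP(|Y|>u)\leq C\operatorname{Var}(Y)^{\alpha/2}u^{-\alpha},\qquad u>0 .
\end{equation}
To see this, normalize the variance to one and take \(u\geq1\). Split each \(\xi_j\) according to whether \(|\xi_j|>u\), and center both parts. The sum of the large parts has variance \(O(u^{2-\alpha})\). By the Marcinkiewicz--Zygmund inequality, the sum of the small parts has absolute moment of order \(2\alpha\) at most \(O(u^\alpha)\). Markov's inequality gives \eqref{eq:weak}.

Prescribe a fixed mean \(c\in(0,1)\). Set \(\eta:=\min\{c,1-c\}/2\) and \(\eta_1:=\eta\min_\ell w_\ell/2\). With \(E:=\{|U|>\eta\}\) we have \(e\leq|U|\one_E\), so \eqref{eq:weak} gives \(\EE\Theta=O(p)\). By Lemma~\ref{lem:local}(ii), \(|t|+\|y\|_2^2=O_\PP(p)\). In particular, \(\tau\toP0\).

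\smallskip\noindent\emph{Step 1: Large deviations from \(c\) are isolated.}
Fix \(\delta\in(0,\eta)\) and let \(F:=\{|x-c|>\delta\}\). Call \(i\) \emph{exceptional} if at least two of the \(d+1\) events
\begin{equation}\label{eq:events}
\{|\epsilon_i|>\eta_1\},\quad\{\pi_1(i)\in F\},\quad\dots,\quad\{\pi_d(i)\in F\}
\end{equation}
occur. We claim that the proportion of exceptional vertices is \(o_\PP(p)\).

For fixed integers \(r,m\geq1\), let \(F'\) consist of the vertices that reach a shock of absolute value greater than \(\delta/(9m)\) in fewer than \(r+m\) steps. With probability tending to one, \(r|t|+\|y\|_2\leq\delta/3\) and \(m|\av\epsilon|\leq\delta/9\). On this event, take \(j\in F\setminus F'\). By Lemma~\ref{lem:local}(iii), either \(\zeta_r(j)>\delta/3\), or some \(j'\) reached from \(j\) in fewer than \(r\) steps has \(|U_{j'}|>\delta/3\). In the latter case \eqref{eq:truncation} gives \(|(W^mU)_{j'}|>\delta/9\). Thus
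\[
\mu(F\setminus F')\leq9\delta^{-2}\lambda^{2r}\|y\|_2^2+d^r\mu\{|W^mU|>\delta/9\}.
\]
By \eqref{eq:remainder} and \eqref{eq:weak}, the last measure has expectation at most \(C_\delta\kappa^{m\alpha/2}p+o(p)\). Given \(\varepsilon>0\), we can choose first \(r\) and then \(m\) so that, for large \(n\), \(\mu(F\setminus F')\leq\varepsilon p\) with probability at least \(1-\varepsilon\).

Now replace \(F\) by \(F'\) in \eqref{eq:events}. At an \((r+m)\)-tree-like vertex, the resulting events are independent, and each has probability \(O(p)\). The expected proportion of vertices at which two of them occur is \(O(p^2)+o(p)\). The remaining exceptional vertices have proportion at most \(d\,\mu(F\setminus F')\). This proves the claim.

\smallskip\noindent\emph{Step 2: The absorbed flow.}
Assume \(|\tau|\leq\eta_1\). At every vertex,
\[
|a_i-g(c+\epsilon_i)|\leq|(Wx)_i-c|+|\tau|\leq2 .
\]
Let \(i\) be nonexceptional. If \(|\epsilon_i|\leq\eta_1\), then at least one child has its state in \([\eta,1-\eta]\), because \(d\geq2\). Hence \((Wx)_i\in[2\eta_1,1-2\eta_1]\), and \(a_i=g(c+\epsilon_i)=0\). If \(|\epsilon_i|>\eta_1\), then no child lies in \(F\), and the difference is at most \(\delta+|\tau|\). The proportion of vertices with \(|\epsilon_i|>\eta_1\) is \(O_\PP(p)\) and does not depend on \(\delta\). Letting \(\delta\downarrow0\), we obtain
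\[
t=\av{g(c+\epsilon)}+o_\PP(p).
\]

The tail assumption gives \(\EE g(c+\epsilon_1)=p\,(\Phi(c)+o(1))\) and \(\EE g(c+\epsilon_1)^2=O(p)\). Since \(np\to\infty\), Chebyshev's inequality yields \(t/p\toP\Phi(c)\). Equivalently, \(\sqrt n\,t/\sigma\toP\Lambda\Phi(c)\). Applying \eqref{eq:compare} on a fine finite grid of values of \(c\) gives \(\av{x^\star(n)}-\Phi^{-1}(\chi_n/\Lambda)\toP0\). The theorem follows from \eqref{eq:flat}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On balanced tree-like expanders with small light-tailed shocks, the two monotone root iterations still describe the finite network when the local limit has many equilibria. The relevant depth is \(\sqrt n\), and the total shock chooses between the two iterations. The gap at that depth is thus the distance between two aggregate outcomes that the network actually produces, each with probability tending to one half. For bounded shocks, this gap closes only at network sizes doubly exponential in \(1/\sigma\).

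Our theorems assume a common response and a common exposure profile, and the critical windows are proved only for the capped response. Lemma~\ref{lem:flow} applies to any row-stochastic network that satisfies \eqref{eq:gap} under its stationary law. Extending the selection rule to unbalanced networks or heterogeneous degrees would require that inequality, together with tail estimates for the linearized equilibrium.

\appendix
\section{Technical Details for the Linearized Model}\label{app}

\subsection{Random Permutations}\label{app:random}

We verify Example~\ref{ex:random}. Let \(P_\ell\) be the matrix of \(\pi_\ell\), and set \(A:=\sum_\ell(P_\ell+P_\ell^\top)\). \citet{Fri} proves that, for \(d\geq2\) independent uniform permutations and any \(\varepsilon>0\), the second largest eigenvalue of \(A\) is at most \(2\sqrt{2d-1}+\varepsilon\) with probability tending to one. For small \(\varepsilon\), this bound is less than \(2d\). Inequality \eqref{eq:gap} follows from
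\[
\av{\phi,(I-W)\phi}=\frac12\sum_\ell w_\ell\|\phi-\phi\circ\pi_\ell\|_2^2
\geq\frac{\min_\ell w_\ell}2\,\av{\phi,(2dI-A)\phi}.
\]

An exploration to depth \(r\) involves at most \(m:=2d^r\) vertices. Until the first repetition, each step reveals a value that is uniform on at least \(n-m\) labels. A vertex therefore fails to be \(r\)-tree-like with probability at most \(m^2/(n-m)\). For \(d^r\leq n^{1/20}\) and large \(n\), the expected number of failures is at most \(8d^{2r}\). Markov's inequality and a union bound over \(r\) give the second part of Assumption~\ref{ass:net} with probability \(1-O(1/\log n)\).

\subsection{Tails on the Tree}\label{app:tails}

Let \(T_r:=\{v\in\mathbb T:w_v\geq e^{-r}\}\). Consider the random path from the root that chooses child \(\ell\) with probability \(w_\ell\). Along this path, \(-\log w_v\) is a random walk with bounded positive increments of mean \(H\). Wald's identity gives the first estimate below, and the second follows from it:
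\[
\sum_{v\in T_r}w_v=\frac rH+O(1),\qquad
|T_r|=O(re^r),\qquad
\sum_{v\notin T_r}w_v^2\leq Ve^{-r}.
\]
The third holds because the first vertices outside \(T_r\) have total weight one, and each has weight below \(e^{-r}\). Put \(Z':=\sum_{v\notin T_r}w_v\xi_v\). Then \(\PP(|Z'|\leq1)\geq1/2\) for large \(r\).

Take \(0<b<\operatorname{ess\,sup}\xi_o\). Requiring \(\xi_v>b\) throughout \(T_r\) and \(|Z'|\leq1\) shows that
\[
I_+(br/H-C)\leq Cre^r,
\]
where \(C\) may depend on \(b\). In particular, \(I_+\) is finite for every nondegenerate centered shock law. If \(\xi_o\) is bounded, Hoeffding's inequality gives \(\PP(Z'>1)\leq\exp(-e^r/C)\), and so
\[
I_+(b_+r/H+C)\geq e^r/C .
\]
Letting \(r\to\infty\) and then \(b\uparrow b_+\) proves \eqref{eq:bounded-tail} for the upper tail. The lower tail follows by replacing \(\xi\) with \(-\xi\).

\subsection{Empirical Tails on the Finite Network}\label{app:empirical}

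\begin{proof}[Proof of Lemma~\ref{lem:empirical}]
It suffices to treat the sign \(+\). Let \(Z^R(n):=\sum_{j<R}W^j\xi\), and let \(Z^R\) be the sum defining \(Z\), restricted to depths below \(R\). Let \(G\) be the set of \(R\)-tree-like vertices. Then \(\mu(G^c)=O(n^{-7/8})\), and \(Z_i^R(n)\) has the law of \(Z^R\) for each \(i\in G\).

Choose \(\delta\in(0,1/20)\) with \(\kappa^{R/2}=O(n^{-2\delta})\). By the Marcinkiewicz--Zygmund inequality, for \(q\geq2\) the \(L^q(\PP)\) norm of a linear combination of the \(\xi_j\) is at most \(C_q\) times its standard deviation. Take \(q\) large and use \eqref{eq:truncation} and \eqref{eq:remainder}. With probability tending to one,
\[
\max_{i\in G}|Z_i(n)-Z_i^R(n)|\leq\tfrac13n^{-\delta},\qquad
\max_i|Z_i(n)|\leq\tfrac13n^\delta .
\]
Similarly, \(|Z-Z^R|\leq n^{-\delta}/3\) and \(|Z|\leq n^\delta/3\) outside an event of probability \(O(1/n)\).

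Fix \(u\), and put \(p:=\PP(Z^R>u)\). Each \(Z_i^R(n)\) involves at most \(d^R\) shocks, and each shock enters at most \(d^R\) of these variables. The proportion of \(i\in G\) with \(Z_i^R(n)>u\) thus has mean \(p\) and variance \(O(n^{-9/10}p)\). Since
\[
\bigl(n^{-\delta}p+\tfrac12n^{-2/3}\bigr)^2\geq2n^{-\delta-2/3}p,
\]
Chebyshev's inequality shows that this proportion differs from \(p\) by more than \(n^{-\delta}p+\frac12n^{-2/3}\) with probability \(O(n^{\delta-7/30})\).

Take a union bound over a grid of mesh \(n^{-\delta}/3\) in \([-2n^\delta,2n^\delta]\). The failure probability is \(O(n^{3\delta-7/30})=o(1)\). Monotonicity in \(u\) and the two truncation estimates give the lemma for \(|u|\leq n^\delta\). For larger \(|u|\), it follows from the bounds on \(\max_i|Z_i(n)|\) and \(|Z|\).
\end{proof}

\end{document}
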